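\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\pih}{\widehat{\boldsymbol{\pi}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}_\Lambda}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Wasserstein rates for entropy-regularized\\ variable density sampling along lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Boyer, Weiss and Bigot imitates a variable density with straight lines joining opposite edges of a square. It computes an entropy-regularized distribution on the lines, and then draws $b$ lines independently. We determine how much can be gained by choosing these $b$ lines in the best possible way. We work in the continuous setting, with equally weighted lines and a fixed regularization parameter. The error is the quadratic Wasserstein distance between the scheme and the density generated by the computed distribution. Independent drawing has an error of order $b^{-1/2}$. Our first result is that, for every target, every choice of lines has an error at least of order $(\log b)/b$, and that this order is attained for an explicit target. Our second result is that the error can always be reduced to $O(b^{-4/5}(\log b)^{1/10})$, and that the exponent $4/5$ cannot be improved. The logarithmic lower bound also holds on an $n_0\times n_0$ pixel grid for large $b\le n_0$.
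\end{abstract}

\section{Introduction}

Compressed sensing recommends probing an image at frequencies drawn independently from a suitable non-uniform density \cite{PVW,KW}. A Magnetic Resonance Imaging (MRI) scanner cannot do so, because it has to follow curves in the Fourier plane. Boyer, Weiss and Bigot \cite{BWB} handle this constraint with a dictionary of admissible blocks. In their experiments, the blocks are the lines that join two opposite edges of the square $k$-space. Given a target density $p$, they first compute a distribution $\pib[p]$ on the lines by solving
\begin{equation}\label{eq:PP}
\min_{\pib}\ \|M\pib-p\|_{1}+\alpha\,\mathcal E(\pib).
\end{equation}
Here $M\pib$ is the law of a random point on a line drawn from $\pib$, $\mathcal E$ is the neg-entropy and $\alpha>0$. They then draw $b$ lines independently from $\pib[p]$.

As $b$ grows, the resulting scheme converges to $M\pib[p]$. Since the scanning time is proportional to $b$, the speed of this convergence matters, and there is no reason for independent drawing to be the fastest option. Coverage speed was later singled out as a design criterion in \cite{BCCKW}. Algorithms that project a density onto measures carried by curves or segments were developed in \cite{CCKW,LGKW}, in the latter paper for the quadratic Wasserstein distance $W_2$.

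In this paper, we determine how far the drawing step of \cite{BWB} can be improved. Let $e_b(\pib)$ be the smallest $W_2$ distance between $M\pib$ and an average of $b$ lines of the dictionary. In the continuous setting, for fixed $\alpha$ and large $b$, we prove that every target satisfies
\begin{equation}\label{eq:summary}
c\,\frac{\log b}{b}\ \le\ e_b(\pib[p])\ \le\ C\,\frac{(\log b)^{1/10}}{b^{4/5}} .
\end{equation}
The order on the left is attained by one target and the exponent on the right by another. Independent drawing gives $b^{-1/2}$. It therefore needs about $\varepsilon^{-2}$ lines to reach an accuracy $\varepsilon$, where about $\varepsilon^{-5/4}$ always suffice. Both sides of \eqref{eq:summary} are tied to the entropy term. It gives a positive density to the lines passing near the corners, and these lines are responsible for the logarithm. (By contrast, $b$ equispaced horizontal lines are within $1/b$ of the uniform density.) It also makes $\log\pib[p]$ the X-ray transform of a bounded function, and the resulting half derivative of smoothness yields the exponent $4/5$.

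To our knowledge, the best bounds that follow from earlier work are $c/b\le e_b\le Cb^{-3/4}$. The first holds because the $c/b$-neighborhood of $b$ lines has small area. The second follows, through Lemma~\ref{lem:disc} below, from Matou\v sek's bound on the discrepancy of half-planes \cite{Mat}, which is optimal when all half-planes are considered \cite{Ale}. The closest recent work is on Buffon discrepancy, which compares the number of crossings of a test chord with its length. Steinerberger \cite{Ste} introduced this problem and used a small number of families of parallel lines. Korsky \cite{Kor1} shifted these families at random, so that their rounding errors partly cancel. Our upper bound uses both ideas; the additional work is to handle non-uniform and non-smooth distributions. Korsky \cite{Kor2} also proved a polylogarithmic upper bound and a logarithmic lower bound for unions of full chords, by a reduction to the discrepancy of rectangles. That criterion only counts crossings along whole chords, and it differs from the transport distance studied here. Logarithmic irregularities in Wasserstein distance are known for sequences of points in dimension one \cite{Gra}.

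Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:setting} states the results. The schemes are constructed in Section~\ref{sec:upper}, and the lower bounds are established in Section~\ref{sec:lower}. The longer proofs are gathered in the appendices.

\section{Notation}\label{sec:notation}

We set $\Omega=[0,1]^2$. The Euclidean norm is $|\cdot|$ and $D(x,r)$ is the closed disc of center $x$ and radius $r$. The closed unit ball of $L^\infty(\Omega)$ is $B_\infty$. We identify a density with the measure it defines, and write $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. For two probability measures on $\Omega$,
\[
W_2(\mu,\mu')^2=\min_\gamma\int|x-y|^2\,d\gamma(x,y),
\]
where $\gamma$ ranges over their couplings. Thus $|\int f\,d(\mu-\mu')|\le \mathrm{Lip}(f)\,W_2(\mu,\mu')$. The relative entropy is denoted by $\KL$. We will use the Fourier slice formula in the following form: if $R_\theta f(u)=\int f(t,u+\theta t)\,dt$, then
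\begin{equation}\label{eq:slice}
\widehat{R_\theta f}(\xi)=\hat f(-\theta\xi,\xi).
\end{equation}
The positive constants $c$ and $C$ may change from line to line. They depend only on the parameters $\alpha$, $\Lambda$ and $N$ introduced below, unless stated otherwise.

\section{Matching a density with finitely many lines}\label{sec:setting}

\subsection{Problem setting}

The continuous version of the dictionary of \cite{BWB} is $\Lc=\{1,2\}\times[0,1]^2$. The element $(1,u,v)$ is the segment
\[
\{(t,(1-t)u+tv):\ 0\le t\le1\},
\]
and $(2,u,v)$ is its image under the exchange of the two coordinates. We call these segments lines of the first and second family. A measure $\nu$ on $\Lc$ has two components $\nu^1,\nu^2$, which are measures on $[0,1]^2$. Let $\lambda_L$ be the uniform probability measure on the line $L$, and set
\[
M\nu=\int\lambda_L\,d\nu(L),\qquad M^*f(L)=\int f\,d\lambda_L .
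\]
Let $\pib_0$ be the uniform distribution on $\Lc$. For $\Lambda\ge1$, let $\Pc$ be the set of probability measures $\pib$ with $\Lambda^{-1}\pib_0\le\pib\le\Lambda\pib_0$. A convolution of two uniform laws gives
\[
M\pib_0(t,y)=\frac{\min(t,1-t,y,1-y)}2\Big(\frac1{t(1-t)}+\frac1{y(1-y)}\Big)\in\Big[\frac12,2\Big].
\]
Consequently
\begin{equation}\label{eq:bounded}
(2\Lambda)^{-1}\le M\pib\le2\Lambda\quad\text{on }\Omega,\qquad\text{for all }\pib\in\Pc .
\end{equation}

A \emph{$b$-scheme} is a measure $\pih=\frac1b\sum_{j=1}^b\delta_{L_j}$ with $L_j\in\Lc$, repetitions being allowed. Since $M\pih$ is singular, its total variation distance to a density carries no information. We study instead
\[
e_b(\pib)=\inf\big\{W_2(M\pih,M\pib):\ \pih\text{ is a $b$-scheme}\big\}.
\]

\subsection{The solutions of the variational problem}

We read \eqref{eq:PP} as a problem over probability measures on $\Lc$, with $\mathcal E(\pib)=\KL(\pib|\pib_0)$. A \emph{target} is any probability density $p$ on $\Omega$. For $q\in B_\infty$, let
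\[
\pib_q=Z_q^{-1}e^{-M^*q/\alpha}\,\pib_0,\qquad Z_q=\int e^{-M^*q/\alpha}\,d\pib_0 .
\]
Then $\pib_q\in\Pc$ with $\Lambda=e^{2/\alpha}$. The next statement is the continuous form of the primal-dual relation in \cite{BWB}.

\begin{prop}\label{prop:gibbs}
For every target $p$, Problem \eqref{eq:PP} has a unique solution $\pib[p]$, and $\pib[p]=\pib_q$ for some $q\in B_\infty$. Conversely, $\pib[M\pib_q]=\pib_q$ for all $q\in B_\infty$.
\end{prop}

\begin{proof}
Let $\mathcal J(q)=-\int qp-\alpha\log Z_q$. For $q\in B_\infty$ and $\pib$ of finite entropy,
\[
\|M\pib-p\|_1+\alpha\mathcal E(\pib)\ \ge\ \int q\,(M\pib-p)+\alpha\mathcal E(\pib)\ =\ \mathcal J(q)+\alpha\KL(\pib|\pib_q).
\]
Hence $\pib_q$ is the unique solution as soon as $\int q\,(M\pib_q-p)=\|M\pib_q-p\|_1$. This holds if $p=M\pib_q$. In general, $\mathcal J$ is concave and $L^2$-continuous on $B_\infty$, so it has a maximizer $q$. The optimality condition is $\int(q'-q)(M\pib_q-p)\le0$ for all $q'\in B_\infty$, which is the required identity.
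\end{proof}

\subsection{Main results}

The point of comparison is the rate of independent drawing.

\begin{prop}\label{prop:iid}
If $L_1,\dots,L_b$ are drawn independently from $\pib\in\Pc$, then
$c/b\le\mathbb E\,W_2(M\pih,M\pib)^2\le C/b$.
\end{prop}

Our first theorem gives the best rate that any target allows.

\begin{theorem}\label{thm:log}
\begin{enumerate}
\item[(i)] For every $\Lambda\ge1$, there are $c>0$ and $b_0$ such that
\[
e_b(\pib)\ge c\,\frac{\log b}b\qquad\text{for all }\pib\in\Pc\text{ and }b\ge b_0 .
\]
In particular this holds for $\pib[p]$, for every target $p$, with $\Lambda=e^{2/\alpha}$.
\item[(ii)] The solution $\pib_0=\pib[M\pib_0]$ satisfies $e_b(\pib_0)\le C(\log b)/b$ for all $b\ge2$.
\end{enumerate}
\end{theorem}

Our second theorem gives the best exponent that holds for all targets.

\begin{theorem}\label{thm:45}
Fix $\alpha>0$.
\begin{enumerate}
\item[(i)] For every target $p$ and all $b\ge2$,
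\[
e_b(\pib[p])\le C\,b^{-4/5}(\log b)^{1/10}.
\]
This is achieved by a scheme with at most $Cb^{2/5}(\log b)^{1/5}$ directions.
\item[(ii)] As $b\to\infty$, $\sup_pe_b(\pib[p])=b^{-4/5+o(1)}$. Moreover, there is a single target $p$, with $M\pib[p]=p$, such that for every $\varepsilon>0$ we have $e_b(\pib[p])>b^{-4/5-\varepsilon}$ for infinitely many $b$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:log}(i) also applies to the discrete problem of \cite{BWB}. Divide $\Omega$ into $n_0\times n_0$ pixels. Each of the $2n_0^2$ discrete lines has one pixel per column (or per row), at distance $O(1/n_0)$ from the segment joining its end pixels.

\begin{cor}\label{cor:grid}
Fix $\alpha>0$ and let $\pib^\star$ solve the discrete problem for an arbitrary target. If $b_0(\alpha)\le b\le n_0$, every average of $b$ discrete lines is at $W_2$ distance at least $c(\log b)/b$ from the distribution on pixels generated by $\pib^\star$.
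\end{cor}

\begin{proof}
By \cite{BWB}, the weight of a line is proportional to $e^{-a/\alpha}$, where $a$ is the average along that line of a dual variable bounded by $1$. Spreading each weight over the corresponding square of side $1/n_0$ in $\Lc$ therefore gives an element of $\Pc$ with $\Lambda=e^{2/\alpha}$. Passing from discrete lines to segments moves both measures by $O(1/n_0)$ in $W_2$. The distance is thus at least $c(\log b)/b-C/n_0$, and $1/n_0\le1/b$.
\end{proof}

\section{Construction of the schemes}\label{sec:upper}

\subsection{From transport to discrepancy}

For a signed measure $\nu$ on $[0,1]^2$ and $(t,y)\in\Omega$, let
\[
F_\nu(t,y)=\nu\{(u,v):\ (1-t)u+tv\le y\}.
\]
This is the mass of the lines that pass below $(t,y)$. For a signed measure $\nu$ on $\Lc$, set
\[
\|\nu\|_*=\sum_{i=1,2}\Big(\|F_{\nu^i}\|_{L^2(\Omega)}+\big|\nu^i([0,1]^2)\big|\Big).
\]

\begin{lemma}\label{lem:disc}
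If $\pib\in\Pc$ and $\pib'$ is a probability measure on $\Lc$, then $W_2(M\pib',M\pib)\le C\|\pib'-\pib\|_*$.
\end{lemma}

\begin{proof}
Peyre's inequality \cite[Theorem 1]{Pey} states that
\[
W_2(\mu,\mu')\le2\sup\Big\{\int f\,d(\mu'-\mu):\ f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.
\]
Let $\nu=\pib'-\pib$. After subtracting a constant we may assume $\int_\Omega f=0$, so that $\int_0^1f(t,1)\,dt=\int_\Omega y\,\partial_yf$. An integration by parts in $y$ gives
\[
\int f\,dM\nu^1=\int_\Omega\big(y\,\nu^1([0,1]^2)-F_{\nu^1}\big)\,\partial_yf .
\]
The second family is symmetric. Hence $|\int f\,dM\nu|\le\|\nabla f\|_{L^2(\Omega)}\|\nu\|_*$, and \eqref{eq:bounded} concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
The mass that $\pih$ gives to a fixed set has variance at most $1/(4b)$. Hence $\mathbb E\|\pih-\pib\|_*^2\le C/b$, which gives the upper bound. For the lower bound, test against $f(t,y)=t+y$. The function $M^*f=(1+u+v)/2$ has variance at least $1/(24\Lambda)$ under $\pib$.
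\end{proof}

\subsection{Drawing along non-crossing families}

A \emph{chain} is a Borel set of lines of one family which is totally ordered by the relation ``$u\le u'$ and $v\le v'$''. Parallel lines are an example.

\begin{lemma}\label{lem:chain}
If a probability measure $\pib'$ is carried by $K$ chains, then some $b$-scheme on these chains satisfies $\|\pih-\pib'\|_*\le C\sqrt K/b$.
\end{lemma}

\begin{proof}
Write $\pib'$ as a sum of $K$ positive measures, one on each chain. On a chain, $u+v$ is an increasing parameter. Concatenating the $K$ quantile functions for this parameter gives a map $\ell:[0,1]\to\Lc$ that sends Lebesgue measure to $\pib'$. Take $L_j=\ell(U_j)$, where the $U_j$ are independent and uniform on $[(j-1)/b,j/b]$.

Let $A$ be a whole family, or the set of its lines satisfying $(1-t)u+tv\le y$. Then $\ell^{-1}(A)$ is a union of at most $K$ intervals, so at most $2K$ of the variables $\one_A(L_j)$ are random. Thus $\pih(A)$ has mean $\pib'(A)$ and variance at most $K/(2b^2)$. It follows that $\mathbb E\|\pih-\pib'\|_*^2\le CK/b^2$.
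\end{proof}

It remains to approximate $\pib[p]$ with few chains. For $\pib_0$, we use chains in which $v$ is a M\"obius function of $u$.

\begin{prop}\label{prop:mobius}
For every $b\ge2$, there is a probability measure $\pib'$ on $\Lc$, with two equal components and carried by at most $C(\log b)^2$ chains, such that $\|\pib'-\pib_0\|_*\le C/b$.
\end{prop}

\begin{proof} See Appendix~\ref{app:mobius}. \end{proof}

For a general solution, we round the slopes.

\begin{prop}\label{prop:slopes}
For every $q\in B_\infty$ and every integer $K\ge2$, there is a probability measure $\pib'$, carried by the lines with $v-u\in K^{-1}\Z$, such that $\|\pib'-\pib_q\|_*\le CK^{-2}\sqrt{\log K}$.
\end{prop}

\begin{proof} See Appendix~\ref{app:slopes}. \end{proof}

\begin{proof}[Proof of Theorems \ref{thm:log}(ii) and \ref{thm:45}(i)]
The first statement follows from Proposition~\ref{prop:mobius} and Lemmas~\ref{lem:disc} and~\ref{lem:chain}. The measure of Proposition~\ref{prop:slopes} is carried by $4K+2$ chains of parallel lines. The same lemmas therefore give
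\[
e_b(\pib_q)\le C\big(K^{-2}\sqrt{\log K}+\sqrt K/b\big).
\]
Take $K=\lceil b^{2/5}(\log b)^{1/5}\rceil$ and use Proposition~\ref{prop:gibbs}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section, $\pib\in\Pc$, $\pih=\frac1b\sum_j\delta_{L_j}$ is an arbitrary $b$-scheme, and
\[
W=W_2(M\pih,M\pib).
\]

\subsection{An energy estimate}

We first need a converse to Peyre's inequality. Such a converse holds when both measures have bounded densities, and it fails for general measures in the plane \cite[Theorem 5 and Remark 9]{Pey}. It does hold for measures made of lines.

\begin{prop}\label{prop:sobolev}
For all $f\in C^1(\R^2)$, $\ \big|\int f\,dM(\pih-\pib)\big|\le C\,W\,\|\nabla f\|_{L^2(\R^2)}$.
\end{prop}

\begin{proof} See Appendix~\ref{app:sobolev}. \end{proof}

Let $z_1=(1/2,1/4)$ and $z_2=(1/4,1/2)$. Fix a smooth function $0\le\chi\le1$ which equals $1$ on $D(z_1,1/10)\cup D(z_2,1/10)$, and whose support lies in the interior of $\Omega$ and avoids both diagonals. A line is \emph{central} if it meets $D(z_1,1/20)\cup D(z_2,1/20)$. We equip $\Lc$ with the distance $d$ equal to $\max(|u-u'|,|v-v'|)$ within a family and to $1$ between the two families.

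Let $\Phi_\rho$ be the Gaussian with $\hat\Phi_\rho(\omega)=e^{-\rho^2|\omega|^2/2}$. With $\zeta=\chi\,M(\pih-\pib)$, define the energy at scale $\rho$ by
\[
E_\rho=\iint\Phi_\rho(x-x')\,d\zeta(x)\,d\zeta(x').
\]
Proposition~\ref{prop:sobolev}, applied to the functions $\chi f$, gives $\int|\hat\zeta(\omega)|^2(1+|\omega|^2)^{-1}d\omega\le CW^2$. By Plancherel's formula,
\begin{equation}\label{eq:budget}
\sup_{0<\rho\le1}\rho^2E_\rho+\int_0^1\rho^2E_\rho\,\frac{d\rho}\rho\ \le\ CW^2 .
\end{equation}

To bound $E_\rho$ from below, we remove the low frequencies. Fix a radial function $\Psi$ such that $\hat\Psi$ is smooth, compactly supported, valued in $[0,1]$ and equal to $1$ near the origin. Let $\Psi_h=h^{-2}\Psi(\cdot/h)$. For $0<\rho\le h\le1$, set $\kappa=\Phi_\rho-\Phi_\rho*\Psi_h$ and
\[
\Bc(\nu,\nu')=\iint\kappa(x-x')\chi(x)\chi(x')\,dM\nu(x)\,dM\nu'(x').
\]
We write $L$ for $\delta_L$ in this expression. Since $0\le\hat\kappa\le\hat\Phi_\rho$, the form $\Bc$ is positive semidefinite and $\Bc(\pih-\pib,\pih-\pib)\le E_\rho$. The next proposition says that only nearby lines interact, and that their interaction is never very negative.

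\begin{prop}\label{prop:kernel}
Let $0<\rho\le h\le1$, let $N\ge0$ be an integer, and write $d=d(L,L')$. Then:
\begin{enumerate}
\item[(i)] $|\Bc(L,L')|\le Cd^{-1}(1+d/h)^{-N}$, and hence $\int|\Bc(L,L')|\,d\pib_0(L')\le Ch$;
\item[(ii)] $\Bc(L,L')\ge-Ch^{-1}(1+d/h)^{-N}$;
\item[(iii)] $\Bc(L,L)\ge c_0/\rho-C/h$ if $L$ is central, where $c_0>0$ is absolute;
\item[(iv)] $\|\kappa*f\|_\infty\le Ch^2\|f\|_{C^2}$ for all $f\in C^2_c(\R^2)$.
\end{enumerate}
\end{prop}

\begin{proof} See Appendix~\ref{app:kernel}. \end{proof}

Both lower bounds rest on the following lemma. It is a localized version, for lines, of the positive kernel argument of discrepancy theory \cite{Mon}.

\begin{lemma}\label{lem:energy}
For every $N$ there is $c_N>0$ with the following property. Let $0<\rho\le h\le1$, and let $J\subset\{1,\dots,b\}$ index central lines such that
\begin{equation}\label{eq:hyp}
\frac1{bh}\sum_{i=1}^b\Big(1+\frac{d(L_j,L_i)}h\Big)^{-N}+|\Bc(L_j,\pib)|\le\frac{c_N}{b\rho}\qquad\text{for all }j\in J .
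\end{equation}
Then $\rho^2E_\rho\ge c_0\,\rho\,|J|/(8b^2)$.
\end{lemma}

\begin{proof}
Let $\pih_J=\frac1b\sum_{j\in J}\delta_{L_j}$, $S=\Bc(\pih_J,\pih_J)$ and $a=|J|/(b^2\rho)$. Proposition~\ref{prop:kernel}(ii)--(iii) and \eqref{eq:hyp} give $S\ge(c_0-Cc_N)a$ and
\[
\Bc(\pih_J,\pih-\pib)=S+\Bc(\pih_J,\pih-\pih_J)-\Bc(\pih_J,\pib)\ge S-Cc_Na .
\]
If $c_N$ is small, then $S\ge c_0a/2$ and $\Bc(\pih_J,\pih-\pib)\ge S/2$. The Cauchy--Schwarz inequality for $\Bc$ yields $S^2/4\le SE_\rho$. Hence $E_\rho\ge c_0a/8$.
\end{proof}

\subsection{The lines passing near a corner}

To check \eqref{eq:hyp}, we need to know how the lines are distributed in $\Lc$, whereas $W$ only describes their superposition in $\Omega$. Going from one to the other is a limited-angle tomography problem, which is severely ill-posed. We can still resolve $\pih$ at the scale $u/\log b$, and this scale becomes fine near the edge $u=0$.

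\begin{prop}\label{prop:corner}
Assume that $W\le b^{-1/2}$ and that $b$ is large enough in terms of $\Lambda$. Let $n$ be the largest odd integer with $36^n\le b^{1/100}$.
\begin{enumerate}
\item[(i)] If $L=(i,u_0,v_0)$ and $r\ge\max(b^{-1/100},u_0/n)$, then $\pih\{L':d(L,L')\le r\}\le Cr^2$.
\item[(ii)] If $b^{-1/200}\le\delta\le1$, then $\pih\{u\le\delta,\ |v-1/2|\le1/50\}\ge c\delta$.
\end{enumerate}
\end{prop}

\begin{proof} See Appendix~\ref{app:corner}. \end{proof}

One factor $\log b$ in the lower bound for $W^2$ comes from this resolution. The other comes from adding up scales, as in Roth's theorem \cite{Rot}.

\begin{proof}[Proof of Theorem \ref{thm:log}(i)]
We may assume $W\le b^{-1/2}$. Take $n$ as in Proposition~\ref{prop:corner}, so that $n$ is of order $\log b$. Let $b^{-1/200}\le\delta\le b^{-1/400}$ and $h=\delta/n$. Let $J$ index the lines with $u\le\delta$ and $|v-1/2|\le1/50$. For large $b$, these lines are central, $|J|\ge c\delta b$ and $h\ge b^{-1/100}$.

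For $j\in J$, Proposition~\ref{prop:corner}(i) applies around $L_j$ at all radii $r\ge h$. Summing over dyadic radii, we obtain
\[
\frac1b\sum_{i=1}^b\Big(1+\frac{d(L_j,L_i)}h\Big)^{-3}\le Ch^2 .
\]
Moreover $|\Bc(L_j,\pib)|\le Ch$ by Proposition~\ref{prop:kernel}(i). Hence \eqref{eq:hyp} holds with $N=3$ and
\[
\rho=\frac{c'}{bh}=\frac{c'n}{b\delta}\le h,
\]
where $c'>0$ depends only on $\Lambda$. Lemma~\ref{lem:energy} gives $\rho^2E_\rho\ge c\rho\delta/b\ge cn/b^2$. As $\delta$ varies, $\rho$ covers an interval whose endpoints have ratio $b^{1/400}$. By \eqref{eq:budget},
\[
W^2\ge c\,\frac{n\log b}{b^2}\ge c\,\frac{(\log b)^2}{b^2}. \qedhere
\]
\end{proof}

\paragraph{Remark.} The same arguments give a statement about points. For $b$ points in $[0,1]^2$, let $\nu$ be their empirical measure minus Lebesgue measure. Then $\|F_\nu\|_{L^2(\Omega)}$ is their $L^2$ discrepancy for the half-planes with normal in the positive quadrant. Its infimum has exact order $(\log b)/b$, compared with $b^{-3/4}$ when all normals are allowed \cite{Ale,Mat}. For the lower bound, use the same points in both families and apply Theorem~\ref{thm:log}(i) and Lemma~\ref{lem:disc}. For the upper bound, apply Lemma~\ref{lem:chain} to one normalized component in Proposition~\ref{prop:mobius}.

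\subsection{Oscillating dual variables}

We now perturb $q$ by about $K^2$ bumps of width $1/K$ with arbitrary signs. This produces $e^{cK^2}$ densities at mutual distance at least $cK^{-2}$. If $b$ is somewhat smaller than $K^{5/2}$, Lemma~\ref{lem:energy} shows that in a scheme with error $O(K^{-2})$, the lines meeting the bumps occupy only a small part of $\Lc$. Such schemes have too few degrees of freedom to follow all the signs.

\begin{prop}\label{prop:signs}
Let $q_0$ be smooth on a neighborhood of $\Omega$, let $\eta>0$ satisfy $\|q_0\|_{L^\infty(\Omega)}+\eta\le1$, and let $0<\varepsilon<1/10$. For all sufficiently large $b$, there is a continuous $q$ with $\|q-q_0\|_{L^\infty(\Omega)}\le\eta$ and $e_b(\pib_q)>b^{-4/5-\varepsilon}$.
\end{prop}

\begin{proof} See Appendix~\ref{app:signs}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:45}(ii)]
The first claim follows from Theorem~\ref{thm:45}(i), Proposition~\ref{prop:gibbs} and Proposition~\ref{prop:signs} with $q_0=0$. For the second, note that $q\mapsto e_b(\pib_q)$ is continuous on the closed unit ball of $C(\Omega)$. For each integer $l>10$, the set of those $q$ for which $e_b(\pib_q)>b^{-4/5-1/l}$ for some $b\ge l$ is therefore open in this ball. It is dense by Proposition~\ref{prop:signs}. By Baire's theorem, some $q$ belongs to all these sets. The target $p=M\pib_q$ has the required properties.
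\end{proof}

\section{Conclusion}

We have determined how much the drawing step of \cite{BWB} can be improved for its dictionary of lines, when the quality of a scheme is measured in $W_2$. The rate $b^{-1/2}$ can always be replaced by $b^{-4/5+o(1)}$, and this exponent is optimal in the worst case. The most favorable targets have exact order $(\log b)/b$. The construction behind the first statement leaves the optimization step unchanged: it rounds the slopes and then draws the lines in a stratified way.

These results are asymptotic. Their constants involve $\Lambda=e^{2/\alpha}$, so they give no useful numerical bound for the value $\alpha=10^{-2}$ used in \cite{BWB}. They concern equally weighted lines and the fidelity of a scheme to its density, and we make no claim about reconstruction errors. The regime where $\alpha$ decreases with $b$, and the case of lines in a cube, remain open.

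\appendix

\section{Proof of Proposition \ref{prop:mobius}}\label{app:mobius}

We combine a logistic change of variables with the trapezoidal rule, a classical quadrature technique \cite{TW}. Let $g(x)=1/(1+e^{-x})$. Let $\beta_\sigma$ be the image of $g'(x)g'(x+\sigma)\,dx$ under $x\mapsto(g(x),g(x+\sigma))$. This measure is carried by a chain, and $\int_\R\beta_\sigma\,d\sigma=du\,dv$. Since $g'(x)\le e^{-|x|}$, its mass is at most $m(\sigma):=(1+|\sigma|)e^{-|\sigma|}$.

Fix $(t,y)\in(0,1)^2$. Let $x(\sigma)$ be the unique real solution of
\begin{equation}\label{eq:implicit}
(1-t)g(x)+t\,g(x+\sigma)=y .
\end{equation}
Then
\[
A(\sigma):=F_{\beta_\sigma}(t,y)=\int_{-\infty}^0g'(x(\sigma)+s)\,g'(x(\sigma)+\sigma+s)\,ds .
\]
We show that $A$ extends to a strip that does not depend on $(t,y)$. For real $x$ and complex $|z|\le1$,
\begin{equation}\label{eq:ratio}
\frac{g'(x+z)}{g'(x)}=\Big(\cosh\frac z2+\tanh\frac x2\,\sinh\frac z2\Big)^{-2}=1+O(|z|),
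\end{equation}
with an absolute constant. Fix a real $\sigma_0$ and put $x_0=x(\sigma_0)$. Write \eqref{eq:implicit} at $(x_0+z,\sigma_0+\tau)$ and divide by $(1-t)g'(x_0)+tg'(x_0+\sigma_0)$. By \eqref{eq:ratio}, the equation becomes
\[
z+a\tau+O(|z|^2+|\tau|^2)=0,\qquad0\le a\le1,
\]
again with an absolute constant. By Rouch\'e's theorem, there is an absolute $r>0$ such that for $|\tau|<2r$ it has exactly one solution with $|z|<4r$. This solution is holomorphic in $\tau$, and it is real when $\tau$ is real. By \eqref{eq:ratio}, $A$ thus extends holomorphically to the disc $|\sigma-\sigma_0|<2r$, where it is bounded by $Cm(\sigma_0)$. These extensions agree on the real axis, so they define a holomorphic function with $|A(\sigma)|\le Cm(\operatorname{Re}\sigma)$ for $|\operatorname{Im}\sigma|<2r$.

Shifting the contour gives $|\hat A(\xi)|\le Ce^{-r|\xi|}$. Take $\Delta=r/\log b$. By Poisson's summation formula, $|\Delta\sum_{k\in\Z}A(k\Delta)-\int A|\le C/b$. The terms with $|k\Delta|>2\log b$ contribute at most $C/b$. Hence the measure
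\[
\beta=\Delta\sum_{|k\Delta|\le2\log b}\beta_{k\Delta}
\]
satisfies $|F_\beta-F_{du\,dv}|\le C/b$ on $(0,1)^2$, and it is carried by $C(\log b)^2$ chains. Letting $y\to1$ shows that its mass is $1+O(1/b)$. We rescale it to have mass $1/2$ and use it for both components of $\pib'$. \qed

\section{Proof of Proposition \ref{prop:slopes}}\label{app:slopes}

We treat the lines of the first family with slope $\theta=v-u\ge0$, and we preserve their total mass. The three other parts of $\Lc$ reduce to this one by symmetries of the square.

Write $u=s(1-\theta)$ with $(s,\theta)\in[0,1]^2$. The line has equation $y=u+\theta t=s+\theta(t-s)$. Changing $\theta$ with $s$ fixed rotates it about the point $(s,s)$ and keeps it in the dictionary. Extend $q$ by zero outside $\Omega$. In these coordinates, $\pib_q$ is $(1-\theta)w(s,\theta)\,ds\,d\theta$, where
\[
w(s,\theta)=(2Z_q)^{-1}\exp\big(-R_\theta q(s(1-\theta))/\alpha\big).
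\]

\paragraph{Regularity of $w$.} For a function $f$ on $[0,1]$, let
\[
[f]^2=\int_0^1\!\!\int_0^1\frac{|f(s)-f(s')|^2}{|s-s'|^2}\,ds\,ds' .
\]
This double integral is invariant under dilations, and its analogue on $\R$ is a constant multiple of $\int|\xi||\hat f(\xi)|^2d\xi$. By \eqref{eq:slice},
\[
\int_0^1\!\!\int|\xi|\,|\widehat{R_\theta q}(\xi)|^2\,d\xi\,d\theta\le\|\hat q\|_2^2\le C.
\]
The exponential is Lipschitz on bounded sets, so
\begin{equation}\label{eq:w}
\|w\|_\infty^2+\int_0^1[w(\cdot,\theta)]^2\,d\theta\le C .
\end{equation}

We will also need the following estimate. If $0<l\le1$, $\tilde f(u)=f(u/l)\one_{[0,l]}(u)$ and $R\ge2$, then
\begin{equation}\label{eq:ext}
\int_{|\xi|\le R}|\xi|\,|\hat{\tilde f}(\xi)|^2d\xi\le C\big([f]^2+\|f\|_\infty^2\log R\big).
\end{equation}
Indeed, the range $|\xi|\le1$ contributes at most $\|f\|_\infty^2$. For $1\le|\xi|\le R$ we have $|\xi|\le C\int_{1/R}^2|e^{i\xi\tau}-1|^2\tau^{-2}d\tau$. By Plancherel's formula, this range contributes at most
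\[
C\int_{1/R}^2\int|\tilde f(u+\tau)-\tilde f(u)|^2\,du\,\frac{d\tau}{\tau^2}.
\]
The pairs with both $u$ and $u+\tau$ in $[0,l]$ give at most $C[f]^2$. For each $\tau$, the other values of $u$ add at most $2\tau\|f\|_\infty^2$ to the inner integral. This proves \eqref{eq:ext}.

\paragraph{Rounding the slopes.} For each $s$, split the mass located at $\theta'\in[k/K,(k+1)/K]$ between the two endpoints of this interval, preserving its mean. This defines $\pib'$. Let $\nu$ be the new measure minus the old one. For a smooth function $\varphi$ with piecewise linear interpolant $I\varphi$,
\[
(I\varphi-\varphi)(\theta')=\int\Gamma(\theta,\theta')\varphi''(\theta)\,d\theta .
\]
Here $\Gamma(\theta,\theta')=K\big(\min(\theta,\theta')-\frac kK\big)\big(\frac{k+1}K-\max(\theta,\theta')\big)$ if both points lie in $[k/K,(k+1)/K]$, and $\Gamma=0$ if they lie in different intervals. On the support of $\Gamma$ we have $0\le\Gamma\le\min(1/K,1-\theta)$ and $1-\theta'\le1-\theta+1/K$. The kernel in
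\[
G(s,\theta)=\int\Gamma(\theta,\theta')\,\frac{1-\theta'}{1-\theta}\,w(s,\theta')\,d\theta'
\]
is therefore at most $2/K$, and it is supported on diagonal squares of side $1/K$. Minkowski's inequality and \eqref{eq:w} give
\begin{equation}\label{eq:G}
\|G\|_\infty^2+\int_0^1[G(\cdot,\theta)]^2\,d\theta\le CK^{-4}.
\end{equation}
The same bound holds for $sG$ and $s^2G$, because $[s^jf]\le[f]+2\|f\|_\infty$ for $j\le2$.

\paragraph{The error.} Let $\nu_t$ be the image of $\nu$ under $(s,\theta)\mapsto s+\theta(t-s)$. It has mass zero, and $F_\nu(t,\cdot)$ is its primitive. Thus
\begin{equation}\label{eq:planch}
\|F_\nu\|_{L^2(\Omega)}^2=c\int_0^1\!\!\int|\hat\nu_t(\xi)|^2\,\xi^{-2}\,d\xi\,dt .
\end{equation}
Since $|\hat\nu_t|\le2$, the range $|\xi|>K^4$ contributes at most $CK^{-4}$. For the other range, take $\varphi(\theta)=e^{-i\xi(s+\theta(t-s))}$ above. Using $du=(1-\theta)\,ds$, we get
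\[
\hat\nu_t(\xi)=-\xi^2\iint(t-s)^2G(s,\theta)\,e^{-i\xi(u+\theta t)}\,du\,d\theta .
\]
Let $G_j(u,\theta)=s^jG(s,\theta)$ on the triangle $\{u,\theta\ge0,\ u+\theta\le1\}$, and $G_j=0$ elsewhere. Expanding the square gives $|\hat\nu_t(\xi)|\le2\xi^2\sum_{j=0}^2|\hat G_j(\xi,t\xi)|$. We substitute $\xi'=t\xi$ and apply Plancherel's formula in $\xi'$:
\[
\int_0^1\!\!\int_{|\xi|\le K^4}\xi^2|\hat G_j(\xi,t\xi)|^2\,d\xi\,dt
\le C\int_0^1\!\!\int_{|\xi|\le K^4}|\xi|\,\big|\widehat{G_j(\cdot,\theta)}(\xi)\big|^2\,d\xi\,d\theta .
\]
By \eqref{eq:ext} and \eqref{eq:G}, this is at most $CK^{-4}\log K$. Inserting it in \eqref{eq:planch} ends the proof. \qed

\section{Proof of Proposition \ref{prop:sobolev}}\label{app:sobolev}

Let $p=M\pib$ and $\mu=M\pih$. Let $\gamma$ be an optimal coupling, with $x\sim p$ and $y\sim\mu$. By \eqref{eq:bounded}, $p(D(x,s))\le8\Lambda s^2$. Put $A=64\Lambda$ and, for $y\in\supp\mu$,
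\[
r_0(y)=\sup\{r>0:\ \mu(D(y,r))\ge Ar^2\}\in(0,1/8].
\]
By monotonicity, $\mu(D(y,s))\le As^2$ for $s\ge r_0(y)$, with equality at $s=r_0(y)$. If a line $L$ meets $D(y,s)$ with $s\le r_0=r_0(y)$, then $\lambda_L(D(y,s))\le2s$ and $\lambda_L(D(y,2r_0))\ge r_0/2$. Hence $\mu(D(y,s))\le(4s/r_0)\,\mu(D(y,2r_0))$. In all cases,
\begin{equation}\label{eq:growth}
\mu(D(y,s))\le16A\,s\max(s,r_0(y)).
\end{equation}

By Vitali's covering lemma, there are disjoint discs $D(y_i,r_i)$, with $r_i=r_0(y_i)$, such that each $y\in\supp\mu$ lies in some $D(y_i,5r_i)$ with $r_0(y)\le2r_i$. Therefore $\int r_0^2\,d\mu\le100A\sum r_i^4$. On the other hand, $p(D(y_i,2r_i))\le Ar_i^2/2$. A mass at least $Ar_i^2/2$ thus travels a distance at least $r_i$ to reach $D(y_i,r_i)$, and $W^2\ge\frac A2\sum r_i^4$. Setting $r=r(x,y)=\max(|x-y|,r_0(y))$, we conclude that
\begin{equation}\label{eq:r}
\int r^2\,d\gamma\le201\,W^2 .
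\end{equation}

The potential estimate \cite[Lemma 7.16]{GT} states that, on a disc $D$, the difference between $f(a)$ and the mean of $f$ is at most $C\int_D|\nabla f(z)|\,|z-a|^{-1}dz$ for $a\in D$. On the disc with diameter $[x,y]$, it gives
\[
|f(x)-f(y)|\le C\int_{D(x,r)}\frac{|\nabla f(z)|}{|z-x|}\,dz+C\int_{D(y,r)}\frac{|\nabla f(z)|}{|z-y|}\,dz .
\]
Hence $|\int f\,d(\mu-p)|\le C\|\nabla f\|_2(\|U_1\|_2+\|U_2\|_2)$, where
\[
U_2(z)=\int\frac{\one_{|z-y|\le r}}{|z-y|}\,d\gamma(x,y),
\]
and $U_1$ is defined in the same way with $|z-x|$ in place of $|z-y|$. For $r'\le r$,
\[
\int\frac{\one_{|z-y|\le r}\,\one_{|z-y'|\le r'}}{|z-y|\,|z-y'|}\,dz\le C\,\one_{|y-y'|\le2r}\log\frac{4r}{|y-y'|}.
\]
Expand $U_2^2$ as a double integral and use symmetry to assume $r'\le r$. By \eqref{eq:growth},
\[
\|U_2\|_2^2\le C\int\!\!\int_0^{4r}\mu(D(y,s))\,\frac{ds}s\,d\gamma\le C\int r^2\,d\gamma .
\]
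The same computation applies to $U_1$, using $p(D(x,s))\le8\Lambda s^2$. The result follows from \eqref{eq:r}. \qed

\section{Proof of Proposition \ref{prop:kernel}}\label{app:kernel}

The functions $\Phi_{\rho/h}*\Psi$, for $\rho\le h$, are bounded in the Schwartz class. Hence, for every $N$,
\begin{gather}
|\Phi_\rho*\Psi_h(w)|\le Ch^{-2}(1+|w|/h)^{-N-2},\label{eq:k1}\\
|\kappa(w)|\le C|w|^{-2}(1+|w|/h)^{-N},\qquad\int|w|^N|\kappa(w)|\,dw\le Ch^N.\label{eq:k2}
\end{gather}
All moments of $\kappa$ vanish, since $\hat\kappa=0$ near the origin. Taylor's formula then gives (iv).

To prove (i), we may assume that $L\ne L'$ and that both lines meet $\supp\chi$. Let $e,e'$ be their unit directions and $\beta=|\det(e,e')|$. Lines of different families are parallel only if they are diagonals of $\Omega$. By compactness, $\beta\ge c=cd$ if $L$ and $L'$ belong to different families. If they belong to the same family and their slopes differ by at least $d/2$, then $\beta\ge d/4$.

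In both cases, extend $L$ and $L'$ to full lines, and let $z$ be their intersection point. This does not change the integral, because $\chi$ vanishes outside $\Omega$. The change of variables $w=se-s'e'$ gives
\[
|\Bc(L,L')|\le\frac1\beta\Big|\int\kappa(w)\,\chi(z+s(w)e)\,\chi(z+s'(w)e')\,dw\Big| .
\]
The linear forms $s$ and $s'$ have norm $1/\beta$, so the derivatives of order $N$ of the product of cutoffs are $O(\beta^{-N})$. By Taylor's formula and \eqref{eq:k2}, the right-hand side is at most $C\beta^{-1}\min(1,(h/\beta)^N)$. This gives (i).

In the remaining case, the lines belong to the same family and their slopes differ by less than $d/2$. Then $|(1-t)(u-u')+t(v-v')|\ge d/2$ for all $t\in[0,1]$. The points of $L$ and $L'$ with parameters $t$ and $t'$ are therefore at distance at least $c(d+|t-t'|)$. By \eqref{eq:k2},
\[
|\Bc(L,L')|\le C(1+d/h)^{-N}\int_0^1\!\!\int_0^1\frac{dt\,dt'}{(d+|t-t'|)^2}\le Cd^{-1}(1+d/h)^{-N}.
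\]
Integrating the bound with $N=2$ gives the second part of (i).

Finally, split $\Bc(L,L')$ into the contributions of $\Phi_\rho$ and of $-\Phi_\rho*\Psi_h$. The first is nonnegative, and the second is $O(1/h)$ by \eqref{eq:k1}. This proves (ii) for $d\le h$, and (i) implies it for $d\ge h$. A central line contains a segment of length $1/10$ on which $\chi=1$. If $L=L'$ is central, the first contribution is thus at least $c_0/\rho$, which proves (iii). \qed

\section{Proof of Proposition \ref{prop:corner}}\label{app:corner}

Let $\nu=\pih-\pib$. We add up the two families and set $\bar\nu=\nu^1+\nu^2$. This is a signed measure on $[0,1]^2$ with total variation at most $2$. Note that $\bar\pib=\pib^1+\pib^2$ has a density between $\Lambda^{-1}$ and $\Lambda$.

\paragraph{Step 1: $M\nu$ controls the projections of $\bar\nu$.} We use the moment conditions of the Radon transform \cite{Nat}, which allow us to untangle the two families. Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|P_k\|_\infty=\sqrt{2k+1}$ and $\|P_k'\|_\infty=k(k+1)\sqrt{2k+1}$. Write
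\[
P_k((1-t)u+tv)=\sum_{j}a_{jk}(u,v)P_j(t),
\]
and note that $a_{jk}=0$ for $j>k$. The coefficients of $M\nu$ are
\[
c_{jk}:=\int P_j(t)P_k(y)\,dM\nu(t,y)=\int a_{jk}\,d\nu^1+\int a_{kj}\,d\nu^2 .
\]
It follows that $\int a_{jk}\,d\bar\nu=c_{jk}+c_{kj}$ for $j<k$, and that $\int a_{kk}\,d\bar\nu=c_{kk}$. For $j\le k$, the Lipschitz bound gives $|c_{jk}|+|c_{kj}|\le C(k+1)^3W$. Hence, for all $t\in[0,1]$,
\[
\Big|\int P_k((1-t)u+tv)\,d\bar\nu\Big|\le C(k+1)^{9/2}W .
\]
Let $\varphi$ be $1$-Lipschitz and bounded by $1$ on $[0,1]$. By Jackson's theorem, it is uniformly within $C/l$ of a polynomial of degree at most $l$. The Legendre coefficients of this polynomial are bounded in $\ell^2$. Therefore
\[
\Big|\int\varphi((1-t)u+tv)\,d\bar\nu\Big|\le\frac Cl+Cl^5W\le CW^{1/6}
\]
for $l=\lceil W^{-1/6}\rceil$. Applying this to a complex exponential, with $t=\xi/(z+\xi)$, we obtain
\begin{equation}\label{eq:quadrant}
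\Big|\int e^{i(zu+\xi v)}\,d\bar\nu\Big|\le C(1+z+\xi)\,W^{1/6}\qquad\text{for all }z,\xi\ge0 .
\end{equation}

\paragraph{Step 2: analytic continuation.} Fix $\xi\ge0$ and let
\[
H(z)=\frac1{z+i(1+\xi)}\int e^{i(zu+\xi v)}\,d\bar\nu .
\]
Since $u\ge0$, the function $H$ is holomorphic and bounded by $2$ on the closed upper half-plane. By \eqref{eq:quadrant}, the bounded holomorphic function $H(z)\overline{H(-\bar z)}$ is $O(W^{1/6})$ on the whole real axis, and hence on the half-plane. At $z=ia$ it equals $|H(ia)|^2$. Since $W\le b^{-1/2}$,
\begin{equation}\label{eq:laplace}
\Big|\int e^{-au+i\xi v}\,d\bar\nu\Big|\le C(1+a+|\xi|)\,b^{-1/24}\qquad\text{for all }a\ge0,\ \xi\in\R .
\end{equation}
Negative values of $\xi$ follow by conjugation.

\paragraph{Step 3: proof of (i).} We may assume $r<1$. Let $T_n$ be the Chebyshev polynomial of degree $n$ and $S(s)=(T_n(s)/(ns))^2$. As $n$ is odd, $S$ is a polynomial and $|T_n(s)|=|\sin(n\arcsin s)|$ on $[-1,1]$. Thus $0\le S(s)\le\min(1,(ns)^{-2})$ on $[-1,1]$, and $S(s)\ge1/4$ for $|s|\le1/n$. Put
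\[
x=e^{-u/(nr)},\qquad x_0=e^{-u_0/(nr)},\qquad\Theta(u,v)=x\,S(x-x_0)\,e^{-(v-v_0)^2/r^2}\ge0 .
\]
If $|u-u_0|\le r$ and $|v-v_0|\le r$, then $|x-x_0|\le1/n$. Since $u_0\le nr$, we also have $x\ge e^{-2}$. Hence $\Theta\ge c$ on this square. Moreover
\[
\int\Theta\,d\bar\pib\le Cr\cdot nr\int_0^1S(x-x_0)\,dx\le Cr^2 .
\]
The absolute values of the coefficients of $T_n$ sum to at most $3^n$. Those of the polynomial $xS(x-x_0)$, which has degree less than $2n$, therefore sum to at most $36^n$. Expand the Gaussian as a Fourier integral and apply \eqref{eq:laplace} with $a\le2/r$. This gives
\[
\Big|\int\Theta\,d\bar\nu\Big|\le C\,36^n\,r^{-1}\,b^{-1/24}\le Cr^2,
\]
because $36^nr^{-3}\le b^{1/25}$. Adding the two bounds proves (i).

\paragraph{Step 4: proof of (ii).} Fix a nonzero smooth function $0\le\varphi\le1$ supported in $\{|v-1/2|\le1/50\}$. Let $a=\log(8\Lambda^2)$ and
\[
\Theta(u,v)=\big(e^{-2au/\delta}-e^{-a}e^{-au/\delta}\big)\varphi(v).
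\]
This function is at most $1$, and it is nonpositive outside the set considered in (ii). We have
\[
\int\Theta\,d\bar\pib\ge\frac\delta a\Big(\frac1{4\Lambda}-\Lambda e^{-a}\Big)\int\varphi\ge c\delta .
\]
By \eqref{eq:laplace}, $|\int\Theta\,d\bar\nu|\le C\delta^{-1}b^{-1/24}$. This is negligible compared with $\delta$, since $\delta^2\ge b^{-1/100}$. \qed

\section{Proof of Proposition \ref{prop:signs}}\label{app:signs}

In this appendix, constants may also depend on $q_0$, $\eta$ and $\varepsilon$, and $b$ is large. Define $\tau\in(0,1/10)$ by $(\frac25+\frac\varepsilon3)(\frac52-3\tau)=1$, and set
\[
K=\lceil b^{2/5+\varepsilon/3}\rceil,\qquad h=1/\lceil K^{1+\tau}\rceil,\qquad\text{so that}\qquad b\le K^{5/2-3\tau}.
\]
It suffices to find $q$ with $e_b(\pib_q)\ge cK^{-2}$. We do so by comparing a packing number with a covering number.

\paragraph{Step 1: many separated solutions.} Let $\phi=\partial_2\phi_0$, where $\phi_0\ge0$ is smooth, nonzero and supported in $D(0,1/100)$, and normalize it so that $\|\phi\|_\infty\le1$. Then $\int\phi=0$, and $|\hat\phi|\ge c$ on the square $X=[-4,4]\times[40,48]$. Let $x_1,\dots,x_m$ be the points of $K^{-1}\Z^2\cap D(z_1,1/50)$, so that $m$ is of order $K^2$. The functions $\phi_i=\phi(K(\cdot-x_i))$ have disjoint supports, contained in $D(z_1,1/40)$. For $a\in\R^m$ and a measure $\nu$ on $\Lc$, let
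\[
f_a=\sum_{i=1}^m a_i\phi_i,\qquad\Tc(\nu)=\Big(\int\phi_i\,dM\nu\Big)_{1\le i\le m}\in\R^m .
\]
Since $\|\nabla f_a\|_2=C|a|$, Proposition~\ref{prop:sobolev} gives
\begin{equation}\label{eq:T}
|\Tc(\pih)-\Tc(\pib)|\le C\,W_2(M\pih,M\pib).
\end{equation}

Every straight line with slope $|\theta|\le1/10$ that meets $D(z_1,1/40)$ crosses $\Omega$ along a line of the first family. By \eqref{eq:slice},
\[
\int(M^*f_a)^2\,d\pib_0\ge c\int_{|\omega_1|\le|\omega_2|/10}\frac{|\hat f_a(\omega)|^2}{|\omega_2|}\,d\omega
\ge\frac c{K^{5}}\int_{KX}\Big|\sum_ja_je^{-i\omega\cdot x_j}\Big|^2d\omega\ge\frac{c\,|a|^2}{K^3}.
\]
The last inequality holds because $KX$ contains a full period cell of the sum. Next, $M\pib_0$ is Lipschitz on $D(z_1,1/40)$ and $\int\phi=0$, so $|\int M^*f_a\,d\pib_0|\le CK^{-3}\sum|a_i|\le CK^{-2}|a|$. Therefore, for all $q\in B_\infty$,
\[
\Var_{\pib_q}(M^*f_a)\ge e^{-2/\alpha}\Var_{\pib_0}(M^*f_a)\ge cK^{-3}|a|^2 .
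\]
For $\sigma\in[-1,1]^m$, let $\pib^\sigma=\pib_{q_0+\eta f_\sigma}$. The derivative of $\sigma\mapsto\langle a,\Tc(\pib^\sigma)\rangle$ in the direction $a$ is $-\frac\eta\alpha\Var_{\pib^\sigma}(M^*f_a)$. Integrating along a segment, with $a=\sigma'-\sigma$, gives
\begin{equation}\label{eq:sep}
|\Tc(\pib^\sigma)-\Tc(\pib^{\sigma'})|\ge cK^{-3}|\sigma-\sigma'| .
\end{equation}

For a fixed line $L$, the sum $M^*f_\sigma(L)=\sum\sigma_iM^*\phi_i(L)$ has $O(K)$ nonzero terms, each of size $O(1/K)$. It is also $CK$-Lipschitz in $(u,v)$. By Hoeffding's inequality and a union bound over a grid of mesh $K^{-2}$, at least half of the vectors $\sigma\in\{-1,1\}^m$ satisfy
\begin{equation}\label{eq:flat}
\|M^*f_\sigma\|_\infty\le K^{-1/2+\tau}.
\end{equation}
A Hamming ball of radius $m/4$ contains a fraction at most $e^{-m/8}$ of all sign vectors. A greedy selection thus gives a set $\Sigma$ of at least $\frac12e^{m/8}$ sign vectors which satisfy \eqref{eq:flat} and have pairwise Euclidean distances at least $\sqrt m$. By \eqref{eq:sep}, the points $\Tc(\pib^\sigma)$, $\sigma\in\Sigma$, are $cK^{-2}$-separated.

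Suppose, for a contradiction, that each $\sigma\in\Sigma$ admits a $b$-scheme $\pih^\sigma$ with
\begin{equation}\label{eq:absurd}
W_2(M\pih^\sigma,M\pib^\sigma)\le c_1K^{-2}.
\end{equation}
We fix $c_1>0$ so small that, by \eqref{eq:T}, the points $\Tc(\pih^\sigma)$ are still $cK^{-2}$-separated.

\paragraph{Step 2: these schemes occupy few cells.} Fix $\sigma\in\Sigma$ and write $\pih^\sigma=\frac1b\sum\delta_{L_j}$. We first bound the second term in \eqref{eq:hyp}. The contribution of the first family to the density $M\pib_{q_0}(t,y)$ is the integral of a smooth function over the slopes
\[
-\min\Big(\frac{1-y}t,\frac y{1-t}\Big)\le\theta\le\min\Big(\frac yt,\frac{1-y}{1-t}\Big).
\]
These endpoints are smooth away from the diagonals, and the second family is symmetric. Hence $\chi M\pib_{q_0}$ is smooth. By \eqref{eq:flat}, the density of $\pib^\sigma-\pib_{q_0}$ is $O(K^{-1/2+\tau})$. Proposition~\ref{prop:kernel}(iv) and (i) now give, for all $L$ and all $\rho\le h$,
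\begin{equation}\label{eq:background}
|\Bc(L,\pib^\sigma)|\le Ch^2+ChK^{-1/2+\tau}\le\frac1{bh}.
\end{equation}
For the last inequality, we used $h\le K^{-1/2+\tau}$ and $bh^2K^{-1/2+\tau}\le K^{-4\tau}$.

Partition $\Lc$ into $2h^{-2}$ square cells of side $h$. Let $n_Q$ be the number of indices $j$ with $L_j\in Q$, and let $d(Q,Q')$ be the distance between the centers of two cells. Call a cell \emph{active} if it contains a line $L_j$ that meets $D(z_1,1/40)$. We claim that there are at most $K^{2-2\tau}$ active cells.

Let $N=3+\lceil3/\tau\rceil$. For each active cell $Q_0$, select a cell $Q$ that maximizes
\[
n_Q\,\big(1+d(Q,Q_0)/h\big)^{3-N}.
\]
The maximum is at least $1$, and $n_Q\le b\le K^3$. Hence $1+d(Q,Q_0)/h\le K^\tau$. It follows that each cell is selected at most $CK^{2\tau}$ times. It also follows that the lines of $Q$ are within $hK^\tau\le1/K$ of those of $Q_0$, so they are central. By maximality and the triangle inequality,
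\[
n_{Q'}\le n_Q\,\big(1+d(Q,Q')/h\big)^{N-3}\qquad\text{for every cell }Q'.
\]
Consequently, for $L_j\in Q$,
\begin{equation}\label{eq:doubling}
\sum_{i=1}^b\Big(1+\frac{d(L_j,L_i)}h\Big)^{-N}\le Cn_Q\sum_{Q'}\Big(1+\frac{d(Q,Q')}h\Big)^{-3}\le Cn_Q .
\end{equation}

Let $n\le b$ be a power of $2$. Let $S_n$ be the number of distinct selected cells with $n\le n_Q<2n$, and let $J$ index their lines, so that $|J|\ge nS_n$. By \eqref{eq:background} and \eqref{eq:doubling}, condition \eqref{eq:hyp} holds with $\rho=ch/n$ for a small constant $c$. Lemma~\ref{lem:energy}, \eqref{eq:budget} and \eqref{eq:absurd} give $hS_n/b^2\le CK^{-4}$, that is,
\[
S_n\le Cb^2K^{-4}h^{-1}\le CK^{2-5\tau}.
\]
Summing over $n$, the number of active cells is at most $CK^{2-3\tau}\log b\le K^{2-2\tau}$, as claimed.

\paragraph{Step 3: counting.} Each coordinate of $\Tc(\delta_L)$ is a smooth function of $(u,v)$, and its derivatives of order $l$ are $O(K^l)$. Take $l=\lceil5/\tau\rceil$ and expand at the center of a cell $Q$. For $L\in Q$, the vector $\Tc(\delta_L)$ lies within $C\sqrt m\,(Kh)^l\le K^{-3}$ of the span of the Taylor coefficients of order less than $l$. This span has dimension at most $l^2$ and depends only on $Q$.

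Lines that miss $D(z_1,1/40)$ do not contribute to $\Tc$. Hence $\Tc(\pih^\sigma)$ lies within $K^{-3}$ of a subspace of dimension at most $CK^{2-2\tau}$, determined by the set of active cells. There are at most $(2h^{-2}+1)^{K^{2-2\tau}}$ such sets. Moreover $|\Tc(\pih^\sigma)|\le1$, and the ball of radius $2$ in a space of dimension $k$ has a $K^{-3}$-net of size at most $(5K^3)^k$. All the points $\Tc(\pih^\sigma)$ are therefore covered by
\[
\exp\big(CK^{2-2\tau}\log K\big)
\]
balls of radius $2K^{-3}$. These points are $cK^{-2}$-separated, so each ball contains at most one of them. This contradicts $|\Sigma|\ge\frac12e^{cK^2}$ for large $b$. Thus \eqref{eq:absurd} fails for some $\sigma\in\Sigma$, and $q=q_0+\eta f_\sigma$ satisfies $e_b(\pib_q)\ge c_1K^{-2}$. \qed

\end{document}
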